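\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Identifiability of Effects in Mixed Kernel Gaussian Process Regression on an Interval, and Efficient Estimation in the RBF-Periodic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian process regression (GPR) model with a sum of kernels is interpreted through its parameters and through the effect attached to each kernel. We ask what noisy observations of one realization on a bounded interval reveal about both. For arbitrary continuous stationary kernels, we prove that the effects are identifiable if and only if their spectral measures are mutually singular and their sum on the interval determines their sum on the whole line. Thus two radial basis function (RBF) effects are never identifiable, whereas an RBF trend and a periodic effect are, even on an interval shorter than the period. We then study the latter model, correctly specified, with a known period, a compact parameter set and an evenly spread design. The maximum likelihood estimator of its five parameters is asymptotically normal and efficient, with an explicit covariance matrix, and a Bernstein--von Mises theorem holds. To first order, the information on the kernel parameters is the same as if each effect were observed separately. In contrast, the posterior variance of each effect is asymptotic to an explicit constant times $(\log\log n/\log n)^{1/2}$. Plug-in and fully Bayesian pointwise credible intervals attain this accuracy and have asymptotically correct coverage under the model.
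\end{abstract}

\noindent\textit{Keywords:} Asymptotic efficiency, Fixed-domain asymptotics, Gaussian process, Identifiability, Seasonal decomposition.

\section{Introduction}

In Gaussian process regression (GPR), prior knowledge about the regression function is expressed by a covariance kernel. A smooth trend is commonly described by the radial basis function (RBF) kernel, and a seasonal pattern by the periodic kernel. Adding kernels amounts to writing the regression function as a sum of independent effects.

Much of the appeal of such mixed kernel models is that the effects can be estimated and plotted one at a time. Examples are the analysis of daily births in \citet{gelman}, the kernel search of \citet{duvenaud}, and the seasonal adjustment method of \citet{saad}. \citet{kim} asked whether such conclusions can be trusted. For the RBF-periodic and 2-RBF models, they studied when the covariance matrix determines the kernel parameters. An analyst, however, has one noisy realization and does not have the covariance matrix. Two questions therefore remain: whether one realization determines the effects, and how accurate the reported parameters, curves and intervals are.

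We answer the first question on a bounded interval for all continuous stationary kernels. The effects are identifiable exactly when their spectral measures are mutually singular and their sum can be extrapolated without error. The criterion separates the two models above: it fails for the 2-RBF model and holds for the RBF-periodic model. We answer the second question for the RBF-periodic model with a known period, a compact parameter set and an evenly spread design. We find the limiting distribution of the maximum likelihood estimator (MLE) and of the posterior, and the exact asymptotic variance of the effects. Mixing the two kernels costs nothing, to first order, in estimating their parameters. Its cost for the effects is large. Their sum is recovered with error at most $n^{-1/2+o(1)}$, but each effect only with error of order $(\log\log n/\log n)^{1/4}$.

Earlier work on bounded domains mostly concerns parameters. \citet{chen} showed that most parameters of a sum of Mat\'ern kernels cannot be estimated consistently. \citet{ql} proved identifiability, in the sense of orthogonal Gaussian measures, for holomorphic kernels and their combinations. This does not give the behavior of any estimator. Likelihood estimation for a single RBF kernel was studied by \citet{loh} and \citet{xu}. The closest result to ours is that of \citet{qbl}, who obtained optimal rates and asymptotic normality for a single RBF kernel with noise, in any dimension and under a weak design condition. Their main theorem bounds the normalized Fisher information but does not give its limit.

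For effects, separation of mutually singular spectra from data on the whole line is classical filtering theory \citep{wiener}. \citet{dette} related the estimation of a constant mean from exact derivatives to the moment problem, and computed its rate for the RBF kernel. That problem corresponds to a seasonal effect with the single frequency zero and no noise.

As in \citet{qbl}, we recover a growing number of Taylor coefficients from the data. The additional difficulty is that the periodic effect is the rougher of the two, so it hides the Taylor coefficients of the trend. The trend in turn hides the Fourier coefficients of the periodic effect. We show that differencing over one period removes both obstacles, and that the recovered coefficients carry asymptotically all the information.

Section \ref{sec:main} sets up the model and states three theorems, which are proved in Section \ref{sec:proof}. Section \ref{sec:num} gives finite sample bounds in three examples. Section \ref{sec:disc} discusses the scope of the results.

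\section{Identifiability and Estimation in the Mixed Kernel GPR Model}\label{sec:main}

\subsection{Notation}

The design points $x_1,\dots,x_n$ lie in a fixed interval $I=[-r,r]$, $r>0$, and may depend on $n$. We observe $y=(y_1,\dots,y_n)^T$, where
\[
y_i=f(x_i)+\epsilon_i,\qquad f=f_1+\dots+f_m,\qquad \epsilon_i\stackrel{iid}{\sim}N(0,\sigma_0^2),
\]
with $m\ge2$ and $\sigma_0>0$. The \emph{effects} $f_j\sim GP(0,K_j)$ are independent of each other and of the noise. Each $K_j$ is a nonzero continuous stationary kernel on $\R$, so that $K_j(x)=\int e^{i\omega x}\mu_j(d\omega)$ for a finite symmetric spectral measure $\mu_j$. The two kernels of main interest are
\[
K_{RBF}(x)=\sigma^2\exp\Big(-\frac{x^2}{l^2}\Big),\qquad
K_{period}(x)=\tau^2\exp\Big(-\frac{2\sin^2(\pi x/p)}{s^2}\Big).
\]
In asymptotic statements we assume that the design is evenly spread in the following sense.
\begin{itemize}
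\item[(A)] There is $c>0$ such that, for large $n$, every subinterval of $I$ of length $1/\log n$ contains at least $cn/\log n$ design points.
\end{itemize}
Equally spaced designs satisfy (A). So do, almost surely, independent draws from a density bounded away from zero on $I$. We write
\[
N=\frac{\log n}{\log\log n},
\]
and $A\preceq B$ means that $B-A$ is positive semidefinite.

\subsection{Identifiability of effects}

We call the effects \emph{identifiable on $I$} if $\Var(f_j(x)\mid f(t),\,t\in I)=0$ for every $j$ and every $x\in I$. Under (A), this conditional variance is the limit of the posterior variance $\Var(f_j(x)\mid y)$. Indeed, $y$ adds no information to the path on $I$, and each $f(t)$ with $t\in I$ is a mean square limit of local averages of the $y_i$. So identifiability is the same as consistent recovery of the effects when the kernels are known.

We say that $I$ \emph{determines} $f$ if $\Var(f(x)\mid f(t),\,t\in I)=0$ for every $x\in\R$.

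\begin{theorem}[Identifiability of effects]\label{thm:id}
The effects are identifiable on $I$ if and only if $\mu_1,\dots,\mu_m$ are mutually singular and $I$ determines $f$.
\end{theorem}

In words, a model can be decomposed exactly inside the window only if it can be extrapolated exactly to the whole line. The criterion is easy to apply to the kernels used in practice. Recall that the rational quadratic kernel is proportional to $(1+x^2/a^2)^{-\nu}$, and that the Mat\'ern kernel has spectral density proportional to $(a^2+\omega^2)^{-\nu-1/2}$, where $a,\nu>0$.

\begin{corollary}\label{cor}
Suppose that each $K_j$ is a finite sum of products of RBF, periodic, rational quadratic and Mat\'ern kernels. The effects are identifiable on $I$ if and only if $m=2$, no Mat\'ern factor occurs, one of the two kernels has only periodic factors, and every term of the other has an RBF or rational quadratic factor.
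\end{corollary}

In particular, the length of $I$ plays no role for these kernels. The effects of the RBF-periodic model are identifiable, and those of the 2-RBF model are not.

\subsection{Estimation in the RBF-periodic model}

Now let $m=2$, $K_1=K_{RBF}$ and $K_2=K_{period}$. As in \citet{kim}, the period $p$ is known. The unknown parameter is
\[
\theta=(\log\sigma^2,\ \log l,\ \log\tau^2,\ \log s,\ \log\sigma_0^2)\in\Theta,
\]
where $\Theta\subset\R^5$ is a compact box. The data follow the model at an interior point $\theta^0$. Let $\LL$ be the log-likelihood and $\hat\theta$ a maximizer of $\LL$ over $\Theta$. Define
\[
R_n=\diag(N^{1/2},N^{3/2},N^{1/2},N^{3/2},n^{1/2}),\qquad J=\diag(J_1,J_2,\tfrac12),
\]
\[
J_1=\begin{pmatrix}1/2&-1/2\\-1/2&1\end{pmatrix},\qquad
J_2=\begin{pmatrix}1&-1\\-1&4/3\end{pmatrix}.
\]

\begin{theorem}[Efficient estimation of parameters]\label{thm:mle}
Assume (A).
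\begin{itemize}
\item[(i)] $R_n(\hat\theta-\theta^0)$ converges in distribution to the centered normal law with covariance
\[
J^{-1}=\diag\left(\begin{pmatrix}4&2\\2&2\end{pmatrix},\begin{pmatrix}4&3\\3&3\end{pmatrix},2\right).
\]
\item[(ii)] The model is locally asymptotically normal and the MLE is efficient. That is, $W_n=R_n^{-1}\nabla\LL(\theta^0)$ converges in distribution to $N(0,J)$, and, uniformly for bounded $h$,
\[
\LL(\theta^0+R_n^{-1}h)-\LL(\theta^0)=h^TW_n-\tfrac12h^TJh+o_P(1),
\]
while $R_n(\hat\theta-\theta^0)=J^{-1}W_n+o_P(1)$.
\item[(iii)] For a prior with a continuous positive density on $\Theta$, the total variation distance between the posterior of $R_n(\theta-\hat\theta)$ and $N(0,J^{-1})$ tends to zero in probability.
\item[(iv)] If $f_1(x_i)+\epsilon_i$ is observed instead of $y_i$, the Fisher information of $(\theta_1,\theta_2)$, normalized as above, tends to $J_1$. If $f_2(x_i)+\epsilon_i$ is observed, that of $(\theta_3,\theta_4)$ tends to $J_2$.
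\end{itemize}
\end{theorem}

The limit does not depend on the window, the period or $\theta^0$. By (iv), neither effect reduces the limiting information on the parameters of the other. The next theorem shows that the effects themselves behave very differently.

\begin{theorem}[Exact accuracy of the decomposition]\label{thm:eff}
Assume (A), and fix $j\in\{1,2\}$ and $x,x'\in I$.
\begin{itemize}
\item[(i)] At the true parameter,
\[
\lim_{n\to\infty}l\sqrt{2N}\,\Cov\big(f_j(x),f_j(x')\mid y\big)=p\sum_{k\in\Z}K_{RBF}(x-x'+kp).
\]
\item[(ii)] Let $m_\theta$ and $V_\theta$ be the posterior mean and variance of $f_j(x)$ computed with parameter $\theta$. In probability,
\[
V_{\hat\theta}/V_{\theta^0}\to1,\qquad (m_{\hat\theta}-m_{\theta^0})/V_{\theta^0}^{1/2}\to0 .
\]
For a prior as in Theorem \ref{thm:mle}(iii), the total variation distance between the marginal posterior of $f_j(x)$ and $N(m_{\theta^0},V_{\theta^0})$ also tends to zero in probability.
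\end{itemize}
\end{theorem}

The posterior variance is the smallest mean squared error of any estimator. Hence (i) is a lower bound for every method, even one that knows $\theta^0$. Since $(f_j(x)-m_{\theta^0})/V_{\theta^0}^{1/2}$ is standard normal, (ii) shows that plug-in and fully Bayesian equal-tailed intervals have asymptotically nominal coverage. Here probability is taken over both the effects and the noise.

\section{Proofs}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:id}}

Let $\mathcal E$ be the complex linear span of the functions $\omega\mapsto e^{it\omega}$, $t\in I$, and let $\mu=\sum_j\mu_j$. By the spectral representation, $I$ determines $f$ if and only if $\mathcal E$ is dense in $L^2(\mu)$. For $F(\omega)=\sum_kc_ke^{it_k\omega}\in\mathcal E$, independence gives
\begin{equation}\label{eq:iso}
E\Big|\sum_kc_kf(t_k)-f_j(x)\Big|^2=\|F-e^{ix\omega}\|^2_{L^2(\mu_j)}+\sum_{j'\ne j}\|F\|^2_{L^2(\mu_{j'})}.
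\end{equation}
Thus $f_j(x)$ has conditional variance zero exactly when the infimum of (\ref{eq:iso}) over $\mathcal E$ is zero. We use a form of Krein's classical alternative \citep[see][]{dym}, and include a proof.

\begin{lemma}\label{lem:krein}
Let $\nu$ be a finite measure on $\R$ such that $\mathcal E$ is not dense in $L^2(\nu)$. For every $\omega_0\in\R$ there is a constant $C$ with $|F(\omega_0)|\le C\|F\|_{L^2(\nu)}$ for all $F\in\mathcal E$.
\end{lemma}

\begin{proof}
Since $\mathcal E$ is closed under conjugation, there is a real $a\in L^2(\nu)$ of norm one orthogonal to $\mathcal E$. For nonreal $z$ put $\Lambda(z)=\int a(\omega)(\omega-z)^{-1}\nu(d\omega)$. The identity
\[
\frac{e^{it\omega}-e^{itz}}{\omega-z}=i\int_0^te^{it'\omega}e^{i(t-t')z}\,dt'
\]
shows that $(F(\omega)-F(z))/(\omega-z)$ is orthogonal to $a$. Hence $F(z)\Lambda(z)=\int F(\omega)a(\omega)(\omega-z)^{-1}\nu(d\omega)$, and
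\begin{equation}\label{eq:point}
|F(z)|\le\frac{\|F\|_{L^2(\nu)}}{|\operatorname{Im}z|\,|\Lambda(z)|}.
\end{equation}

By Stieltjes inversion, $\Lambda$ is not identically zero in the upper half-plane. Write $\Lambda=\Lambda_+-\Lambda_-$ according to the sign of $a$. In that half-plane $\operatorname{Im}\Lambda_\pm\ge0$, so
\[
b=\frac1{\Lambda_-+i}-\frac1{\Lambda_++i}
\]
is bounded, analytic and not identically zero, and $|b|\le|\Lambda|$. The logarithm of the modulus of such a function is area integrable on bounded subsets of the half-plane, by a conformal map to the disc and Jensen's formula. Since $\Lambda(\bar z)=\overline{\Lambda(z)}$, the function $\log^+(1/|\Lambda|)$ is locally integrable in the plane. Now $\log|F|$ is subharmonic, so averaging the logarithm of (\ref{eq:point}) over $|z-\omega_0|<1$ proves the lemma.
\end{proof}

Suppose that the $\mu_j$ are carried by disjoint Borel sets $\Omega_j$ and that $\mathcal E$ is dense in $L^2(\mu)$. Then (\ref{eq:iso}) equals $\|F-e^{ix\omega}1_{\Omega_j}\|^2_{L^2(\mu)}$, whose infimum is zero. So the effects are identifiable.

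Conversely, suppose that they are identifiable. Fix $j'$ and choose $j\ne j'$. By (\ref{eq:iso}) with $x=0$, there are $F_k\in\mathcal E$ with $F_k\to1$ in $L^2(\mu_j)$ and $F_k\to0$ in $L^2(\mu_{j'})$. If $\mathcal E$ were not dense in $L^2(\mu_{j'})$, Lemma \ref{lem:krein} would give $F_k\to0$ at every real point. This is impossible because $\mu_j\ne0$. So $\mathcal E$ is dense in every $L^2(\mu_{j'})$.

Consider the isometry $F\mapsto(F,\dots,F)$ from $L^2(\mu)$ into $\bigoplus_jL^2(\mu_j)$. By (\ref{eq:iso}), the closure of the image of $\mathcal E$ contains every vector $(0,\dots,e^{ix\omega},\dots,0)$ with $x\in I$. By the previous paragraph, it is therefore the whole direct sum. Hence $\mathcal E$ is dense in $L^2(\mu)$ and the isometry is onto. A preimage of $(0,\dots,1,\dots,0)$ equals one $\mu_j$-almost everywhere and zero $\mu_{j'}$-almost everywhere for $j'\ne j$. So the measures are mutually singular, and Theorem \ref{thm:id} is proved.

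\begin{proof}[Proof of Corollary \ref{cor}]
Multiplying kernels convolves their spectral measures. A product of periodic kernels therefore has a purely atomic spectral measure with an atom at zero. Every other product has an almost everywhere positive spectral density, since this is true of the RBF and Mat\'ern kernels and of the rational quadratic kernel, which is a scale mixture of RBF kernels. Mutual singularity thus holds exactly when at most one effect has terms of each kind. As $m\ge2$, this means that $m=2$ with one effect of each kind.

If no Mat\'ern factor occurs, the kernel of $f$ is analytic and $\mu$ has an exponential moment. For $a\in L^2(\mu)$ orthogonal to $\mathcal E$, the Fourier transform of $a\mu$ is then analytic near $\R$ and vanishes on $I$, so $a=0$. If a Mat\'ern factor occurs, $\mu$ dominates $c(1+\omega^2)^{-k}d\omega$ for some $c,k>0$. A nonzero smooth function with compact support outside $I$ is then the Fourier transform of $a\mu$ for some $a\in L^2(\mu)$, so $\mathcal E$ is not dense.
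\end{proof}

\subsection{Proof of Theorem \ref{thm:mle}}

We first reduce the likelihood to dimension $O(\log n)$. We then recover about $N$ Taylor coefficients of the differenced trend and about $2N$ Fourier coefficients of the periodic effect. Counting these coefficients gives the limit of the Fisher information, and tests built from them localize the MLE.

Rescaling $x$ only shifts $\log l$, so we take $p=2\pi$. The spectral density of $f_1$ and the spectral mass of $f_2$ at $k\in\Z$ are
\begin{equation}\label{eq:spec}
S(\omega)=\frac{\sigma^2l}{2\sqrt\pi}e^{-l^2\omega^2/4},\qquad
w_k=\frac{\tau^2\beta_k(s)}{(2s^2)^{|k|}\,|k|!},
\end{equation}
where $\beta_k(s)=e^{-1/s^2}\sum_{j\ge0}(2s^2)^{-2j}|k|!/(j!(j+|k|)!)$. On compact sets of $s$, the function $\log\beta_k$ and each of its derivatives are bounded uniformly in $k$.

Fix a compact box $\Theta'$ containing $\Theta$ in its interior. Constants $c,C$ are uniform over $\Theta'$, and $n$ is large. By (\ref{eq:spec}), there is a parameter $\theta^*$, with small $l,s$ and large variances, such that
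\begin{equation}\label{eq:dom}
S\le S^*,\quad w_k\le w_k^*,\quad \sigma_0\le\sigma_0^*,\quad
|\partial^\alpha S|\le CS^*,\quad|\partial^\alpha w_k|\le Cw_k^*
\end{equation}
on $\Theta'$, for all derivatives $\partial^\alpha$ in $\theta$ of order at most three. We often use that $C^N=n^{o(1)}$, and that $N^{tN}$ and $\lfloor tN\rfloor!$ both equal $n^{t+o(1)}$ for fixed $t>0$.

The reproducing kernel Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$ of the two kernels have orthonormal bases
\[
\phi_j(x)=\sigma e^{-x^2/l^2}\frac{(\sqrt2x/l)^j}{\sqrt{j!}}\quad(j\ge0),\qquad
\psi_k(x)=\sqrt{w_k}\,(\cos kx+\sin kx)\quad(k\in\Z);
\]
see \citet{steinwart} for the first. The coefficients of $f_1$ and $f_2$ in these bases are independent standard normal variables. Let $\Phi:\mathcal H_1\oplus\mathcal H_2\to\R^n$ send $(u,v)$ to the values of $u+v$ at the design points. The kernel matrix is $G_\theta=\Phi\Phi^T$, and the posterior covariance of the coefficients is $(1+\sigma_0^{-2}\Phi^T\Phi)^{-1}$. For a bounded linear functional $\lambda$, this gives
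\begin{equation}\label{eq:var}
\Var_\theta(\lambda(f_1,f_2)\mid y)=\sup_{(u,v)\in\BB_\theta}\lambda(u,v)^2,
\end{equation}
where
\[
\BB_\theta=\Big\{(u,v):\|u\|_{\mathcal H_1}^2+\|v\|_{\mathcal H_2}^2+\sigma_0^{-2}\sum_i\big(u(x_i)+v(x_i)\big)^2\le1\Big\}.
\]
The same formula holds for any two kernels. In our case, by the Cauchy--Schwarz inequality, such $u$ and $v$ are entire and bounded on compact sets, uniformly over $\BB_\theta$ and $n$. In particular,
\begin{equation}\label{eq:growth}
|u(z)|\le\sigma\exp\big(2(\operatorname{Im}z)^2/l^2\big).
\end{equation}

\begin{lemma}\label{lem:small}
Fix $\theta\in\R^5$, $\rho\ge r$ and $\eta>0$. For large $n$, every $(u,v)\in\BB_\theta$ satisfies $|u(z)+v(z)|\le n^{-1/2+\eta}$ on the disc $|z|\le\rho$.
\end{lemma}

\begin{proof}
Let $g=u+v$ and $M=\lfloor\kappa\log n\rfloor$, where $0<\kappa\le r$. Divide $I$ into $2M$ equal intervals. By (A), we can pick from every second interval a design point $t_j$ with $|g(t_j)|\le C(\log n/n)^{1/2}$. These $M$ points satisfy $|t_j-t_k|\ge|j-k|r/M$. On $|z|\le\rho$, the moduli of the Lagrange basis polynomials therefore sum to at most
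\[
\sum_{j=1}^M\frac{(2\rho M/r)^{M-1}}{(j-1)!(M-j)!}\le(4e\rho/r)^M .
\]
Choose $\kappa$ so that this is at most $n^{\eta/2}$. By Hermite's integral formula on a circle of radius $\rho'>\rho$, the interpolation error on $|z|\le\rho$ is at most $C_{\rho'}(2\rho/(\rho'-\rho))^M$. For a large fixed $\rho'$, this is eventually below $1/n$.
\end{proof}

Let $P$ be the orthogonal projection of $\R^n$ onto the vectors of values of polynomials of degree less than $\log n$. Its rank $D$ is at most $1+\log n$. We regard $\bar y=Py$ as a vector in $\R^D$, with covariance $\Sigma_\theta$ and log-likelihood $\LL_1(\theta)$. Put
\[
\LL_2(\theta)=-\tfrac12(n-D)(\theta_5+\log2\pi)-\tfrac12e^{-\theta_5}|y-Py|^2 ,
\]
and write $\Phi_*$ for $\Phi$ at $\theta^*$.

\begin{lemma}\label{lem:red}
(a) $\|(1-P)\Phi_*\|\le n^{-10}$. The function $\LL-\LL_1-\LL_2$ and its first two derivatives are $o_P(1)$ uniformly on $\Theta'$.

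(b) Let $\Gamma_\theta$ be the covariance matrix of $(f_j(x),y)$, for fixed $j$ and $x$. On $\Theta'$, for $|\alpha|\le3$,
\begin{align}
\pm\partial^\alpha\Gamma_\theta&\preceq C(\log n)^{\alpha_2+\alpha_4}\,\Gamma_\theta,\label{eq:der}\\
\Gamma_{\theta+\delta}&\preceq\exp\big\{C(|\delta_1|+|\delta_3|+|\delta_5|)+C(|\delta_2|+|\delta_4|)\log n\big\}\,\Gamma_\theta.\label{eq:lip}
\end{align}
The same bounds hold for $\Sigma_\theta$.
\end{lemma}

\begin{proof}
(a) For $(u,v)$ of norm at most one at $\theta^*$, the Taylor polynomial of $u+v$ of degree less than $\log n$ has error at most $C_\rho(r/\rho)^{\log n}$ on $I$. Taking $\rho$ large proves the first claim.

By (\ref{eq:dom}), $\partial^\alpha G_\theta=\Phi_*B\Phi_*^T$ for an operator $B$ with $\|B\|\le C$. Since $\|\Phi_*\|\le C\sqrt n$,
\begin{equation}\label{eq:comp}
\|\partial^\alpha G_\theta\|\le Cn,\qquad\|\partial^\alpha G_\theta-P(\partial^\alpha G_\theta)P\|\le n^{-9}.
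\end{equation}
Now $\LL_1+\LL_2$ is the Gaussian log-likelihood with $G_\theta$ replaced by $PG_\theta P$, and both covariance matrices have bounded inverses. So the differences in question are at most $Cn^{-7}(n+|y|^2)=o_P(1)$.

(b) The smallest eigenvalue of $\Gamma_\theta$ is at least $c/n$. Indeed, the standard deviation of $a_0f_j(x)+a^Ty$ is at least $\sigma_0|a|$, and also at least $c|a_0|-C\sqrt n|a|$.

Apart from the noise term, $\Gamma_\theta$ is an integral of fixed positive semidefinite matrices of norm at most $n+1$ against $S$ and $(w_k)$. We have $|\partial^\alpha S|\le C(1+\omega^2)^{\alpha_2}S$ and $|\partial^\alpha w_k|\le C(1+|k|)^{\alpha_4}w_k$. So the noise term and the frequencies with $\omega^2\le C_0\log n$ or $|k|\le\log n$ obey (\ref{eq:der}). For large $C_0$, the remaining frequencies contribute a matrix of norm at most $1/n$ to $\partial^\alpha\Gamma_\theta$. This proves (\ref{eq:der}). Integrating along a segment gives (\ref{eq:lip}). Finally, $\Sigma_\theta$ is a compression of $\Gamma_\theta$.
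\end{proof}

Write $\Delta u(x)=u(x+2\pi)-u(x)$, and define
\[
A_j=\frac{(\Delta f_1)^{(j)}(0)}{j!},\qquad
B_k=\frac1{2\pi}\int_0^{2\pi}f_2(x)(\cos kx+\sin kx)\,dx .
\]
The $B_k$ are independent $N(0,w_k)$ variables, independent of the $A_j$.

\begin{lemma}\label{lem:rec}
Fix $\gamma,\eta\in(0,1)$. There are linear functions $\hat A_j$ $(0\le j\le N)$ and $\hat B_k$ $(\gamma N\le|k|\le N)$ of $\bar y$, not depending on $\theta$, such that for all $\theta\in\Theta'$,
\[
E_\theta(\hat A_j-A_j)^2\le n^{-1+\eta},\qquad E_\theta(\hat B_k-B_k)^2\le n^{-1+\eta}.
\]
These bounds remain true if either effect is replaced by zero.
\end{lemma}

\begin{proof}
Let $(u,v)\in\BB_{\theta^*}$ and $g=u+v$. By Lemma \ref{lem:small}, $|g|\le n^{-1/2+o(1)}$ on $|z|\le8$. Since $v$ is periodic, $\Delta u=\Delta g$. Cauchy's estimate gives $|(\Delta u)^{(j)}(0)|/j!\le n^{-1/2+o(1)}$ for all $j$.

For the Fourier coefficients we use the classical endpoint correction \citep[see][]{lanczos}. Integrating by parts $M=\lfloor N\rfloor$ times,
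\[
\int_0^{2\pi}ue^{-ikx}dx=-\sum_{j<M}\frac{(\Delta u)^{(j)}(0)}{(ik)^{j+1}}+\frac1{(ik)^M}\int_0^{2\pi}u^{(M)}e^{-ikx}dx .
\]
For $|k|\ge\gamma N$ we have $j!/|k|^j\le\gamma^{-N}$, so the sum is at most $n^{-1/2+o(1)}$ in modulus. On the real line $|u^{(M)}|^2\le\int\omega^{2M}S^*\le(CN)^M$. So the last term is at most $C(C/(\gamma^2N))^{M/2}=n^{-1/2+o(1)}$. The Fourier coefficients of $v=g-u$ at these $k$ thus obey the same bound.

By (\ref{eq:var}), each $A_j$ and $B_k$ in the stated range has a predictor $a^Ty$ with mean squared error at most $n^{-1+o(1)}$ under $\theta^*$. This error is at least $(\sigma_0^*|a|)^2$, so $|a|\le1$. Replacing $a$ by $Pa$ does not increase the noise part of the error. By Lemma \ref{lem:red}(a), it changes the remaining part by at most $n^{-10}$ in $L^2$. Finally, the mean squared error of a fixed linear predictor is nondecreasing in $S$, $(w_k)$ and $\sigma_0$. So (\ref{eq:dom}) completes the proof.
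\end{proof}

\begin{lemma}\label{lem:A}
The following hold uniformly in $\theta=\theta^0+\delta\in\Theta'$.
\begin{itemize}
\item[(a)] For $M\le N$, $\Var_\theta\big(\sum_{j\le M}c_jA_j\big)\ge C^{-N}N^{-M}\sum_jc_j^2$.
\item[(b)] For $1\le j\le N$,
\[
\log\frac{\Var_\theta A_j}{\Var_{\theta^0}A_j}=\delta_1-2j\delta_2+O(\sqrt N|\delta_2|),\qquad
\log\frac{\Var_\theta B_j}{\Var_{\theta^0}B_j}=\delta_3-2j\delta_4+O(|\delta_4|).
\]
\item[(c)] The correlation matrix of $(A_j)_{1\le j\le N}$ has norm at most $C\sqrt N$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The variance is $\int4\sin^2(\pi\omega)|q(\omega)|^2S(\omega)\,d\omega$, where $q(\omega)=\sum_jc_j(i\omega)^j/j!$. Put $\omega=\sqrt Nt$. For $|t|\le1$ we have $S\ge C^{-N}$, and $\sin^2(\pi\omega)\ge1/2$ on a set of such $t$ of measure at least $1/2$. By Markov's inequality, $|q(\sqrt Nt)|^2$ is at most $C^N$ times the variance on a set of measure at least $1/4$.

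By the Remez inequality and the standard coefficient bounds \citep{borwein}, the coefficients of a polynomial of degree at most $N$ are at most $C^N$ times its supremum on any such subset of $[-1,1]$. The coefficients of $q(\sqrt Nt)$ have moduli $|c_j|N^{j/2}/j!\ge|c_j|N^{-M/2}$, which proves (a).

(b) The claim for $B_j$ follows from (\ref{eq:spec}). Let $E_j$ denote expectation under the density proportional to $\omega^{2j}S(\omega)$. Under it, $\chi=l|\omega|/\sqrt2$ has the chi distribution with $2j+1$ degrees of freedom, whose density and variance are bounded uniformly in $j$. Hence $E_j\sin^2(\pi\omega)\ge c$. By the Cauchy--Schwarz inequality,
\[
\frac{\partial\log\Var_\theta A_j}{\partial\theta_2}=1-\frac{E_j[\chi^2\sin^2(\pi\omega)]}{E_j\sin^2(\pi\omega)}=-2j+O(\sqrt j).
\]
The derivative in $\theta_1$ is one, and integration gives the claim.

(c) Use $\sin^2\le1$ in the covariance and $E_j\sin^2(\pi\omega)\ge c$ in the variances. The correlation of $A_j$ and $A_k$ is then at most
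\[
C\frac{\Gamma((j+k+1)/2)}{\sqrt{\Gamma(j+1/2)\Gamma(k+1/2)}}\le Ce^{-c(j-k)^2/N}
\]
in modulus, because the gamma function satisfies $(\log\Gamma)''(x)\ge1/x$. The row sums are $O(\sqrt N)$.
\end{proof}

\begin{lemma}\label{lem:fisher}
Let $\mathcal I$ be the Fisher information of $\bar y$ at $\theta^0$. For $a,b\le4$, $(R_n^{-1}\mathcal IR_n^{-1})_{ab}\to J_{ab}$.
\end{lemma}

\begin{proof}
Work at $\theta^0$ and let $T=(P\Phi)^T\Sigma^{-1}P\Phi$. Then $0\preceq T\preceq1$, and $1-T$ is the covariance of the basis coefficients given $\bar y$. Let $\Pi$ be the projection onto the span of the $\phi_j$ and $\psi_k$ with $j,|k|\le N$. We first show that
\begin{equation}\label{eq:HS}
\|T-\Pi\|_{HS}^2=o(N),
\end{equation}
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.

Fix a small $\gamma>0$. For $j\ge1$, the images of $\phi_j$, $\psi_j$ and $\psi_{-j}$ under $\Phi$ have squared length at most $nC^j/j!$. So the diagonal entries of $T$ with index above $(1+\gamma)N$ in modulus sum to $o(1)$. As $\gamma$ is arbitrary, $\tr T(1-\Pi)=o(N)$.

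Next let $M=(1-\gamma)N$, and let $Z$ be a linear combination of the $A_j$ with $j\le M$ and the $B_k$ with $\gamma N\le|k|\le M$, with a coefficient vector of length one. Lemma \ref{lem:A}(a), (\ref{eq:spec}) and Lemma \ref{lem:rec} give
\[
\Var Z\ge n^{-1+\gamma-o(1)},\qquad\Var(Z\mid\bar y)\le CNn^{-1+\gamma/2}.
\]
So the quadratic form of $T$ is at least $1-o(1)$ on the unit sphere of a subspace of dimension $(3-5\gamma)N+O(1)$. Hence $\tr T\ge(3-o(1))N$. Since $\tr\Pi=3N+O(1)$ and $T^2\preceq T$,
\[
\|T-\Pi\|_{HS}^2\le\tr\Pi-\tr T+2\tr T(1-\Pi)\le o(N),
\]
which is (\ref{eq:HS}).

We have $\partial\phi_j/\partial\theta_2=-j\phi_j+\sqrt{(j+1)(j+2)}\,\phi_{j+2}$. Therefore $\partial G_\theta/\partial\theta_a=\Phi Q_a\Phi^T$ for the following symmetric matrices. The matrices $Q_1$ and $Q_3$ are the projections onto $\mathcal H_1$ and $\mathcal H_2$. The matrix $Q_2$ acts on $\mathcal H_1$, with entries $-2j$ at $(j,j)$ and $\sqrt{(j+1)(j+2)}$ at $(j,j+2)$ and $(j+2,j)$. The matrix $Q_4$ is diagonal on $\mathcal H_2$, with entries $-2|k|+O(1)$.

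Truncate each $Q_a$ to indices of modulus at most $2N$. By the bound $nC^j/j!$ above, this changes $\Phi Q_a\Phi^T$ by at most $n^{-1/2}$ in norm. After truncation, $\|Q_a\|\le CN$ for $a=2,4$. Using (\ref{eq:der}) and then (\ref{eq:HS}),
\[
\mathcal I_{ab}=\tfrac12\tr(TQ_aTQ_b)+o(1)=\tfrac12\tr(\Pi Q_a\Pi Q_b)+o\big(N\|Q_a\|\|Q_b\|\big).
\]
The last trace vanishes when $a\le2<b$. For $(a,b)=(1,1),(1,2),(2,2)$, it is asymptotic to $N$, $-N^2$ and $\sum_{j\le N}(4j^2+2j^2)\sim2N^3$. For $(a,b)=(3,3),(3,4),(4,4)$, it is asymptotic to $2N$, $-2N^2$ and $8N^3/3$. These values give $J_1$ and $J_2$.
\end{proof}

The same proof applies when one effect is deleted, by the last sentence of Lemma \ref{lem:rec}. The count $3N$ is then replaced by $N$ or $2N$. By (\ref{eq:comp}), the information on the kernel parameters in $y$ and in $\bar y$ differs by $o(1)$. This proves part (iv) of the theorem.

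For $\theta=\theta^0+\delta$, put $d(\theta)=|\delta_1|+N|\delta_2|+|\delta_3|+N|\delta_4|$.

\begin{lemma}\label{lem:loc}
With probability tending to one, $\LL_1(\theta)-\LL_1(\theta^0)\le-5\log N$ for all $\theta\in\Theta$ with $d(\theta)\ge2N^{-1/8}$.
\end{lemma}

\begin{proof}
We first construct a test. Consider the two blocks of integers in $[0.1N,0.2N]$ and $[0.7N,0.8N]$. Average $\hat A_j^2/\Var_\theta A_j$ over each block, and do the same with $\hat B_j^2/\Var_\theta B_j$. This gives four statistics $Y_1(\theta),\dots,Y_4(\theta)$. Let $t=N^{-1/8}/15$.

For $X\sim N(0,\Omega)$ and $0<t'\le1$, Bernstein's inequality gives
\[
\Pr\big(\big||X|^2-\tr\Omega\big|\ge t'\tr\Omega\big)\le2\exp(-ct'^2\tr\Omega/\|\Omega\|).
\]
On the blocks, the variances of $A_j$ and $B_j$ are at least $n^{-0.8-o(1)}$. Take $\gamma=\eta=0.1$ in Lemma \ref{lem:rec}. Under $\theta$, the covariance matrix of the standardized $\hat A_j$, or $\hat B_j$, is then within $n^{-c}$ of the correlation matrix of the $A_j$, or $B_j$. By Lemma \ref{lem:A}(c),
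\begin{equation}\label{eq:conc}
{\Pr}_\theta\big(|\log Y_i(\theta)|\ge t/2\big)\le2e^{-cN^{1/4}},\qquad\theta\in\Theta',\quad i\le4.
\end{equation}
Let $\mathcal A$ be the event that $|\log Y_i(\theta^0)|<t/2$ for all $i$. It depends only on $\bar y$, and ${\Pr}_{\theta^0}(\mathcal A)\to1$.

Suppose that $\theta\in\Theta'$ and $d(\theta)\ge N^{-1/8}$. Then one of $|\delta_1|+N|\delta_2|$ and $|\delta_3|+N|\delta_4|$ is at least $N^{-1/8}/2$. We treat the first case, the second being the same with $B_j$. The zero of $j\mapsto\delta_1-2j\delta_2$, if there is one, is at distance at least $N/4$ from one of the blocks. On that block this function has constant sign and modulus at least $N|\delta_2|/2$, hence at least $(|\delta_1|+N|\delta_2|)/7$. By Lemma \ref{lem:A}(b), $|\log Y_i(\theta^0)-\log Y_i(\theta)|\ge t$ for the corresponding $i$. Thus (\ref{eq:conc}) gives
\begin{equation}\label{eq:test}
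{\Pr}_\theta(\mathcal A)\le2e^{-cN^{1/4}}.
\end{equation}

Now partition $\{\theta\in\Theta:d(\theta)\ge2N^{-1/8}\}$ into $O((\log n)^{15})$ cells of diameter at most $(\log n)^{-3}$. In a cell choose a point $\theta'$, and put $\theta^+=\theta'+(1,0,1,0,1)/\log n$. Then $\Sigma_{\theta^+}=e^{1/\log n}\Sigma_{\theta'}$, and (\ref{eq:test}) applies to $\theta^+$. By (\ref{eq:lip}), every $\theta$ in the cell satisfies
\[
e^{-2/\log n}\Sigma_{\theta^+}\preceq\Sigma_\theta\preceq\Sigma_{\theta^+}.
\]
Since $D\le1+\log n$, it follows that $\LL_1(\theta)\le\LL_1(\theta^+)+2$. By a change of measure,
\[
{\Pr}_{\theta^0}\Big(\mathcal A,\ \sup_{\text{cell}}\LL_1-\LL_1(\theta^0)>-5\log N\Big)\le e^2N^5\,{\Pr}_{\theta^+}(\mathcal A).
\]
The sum of these bounds over all cells tends to zero.
\end{proof}

We now complete the proof. By Lemma \ref{lem:red}(a), $y-Py=(1-P)\epsilon+O_P(n^{-9})$, and $(1-P)\epsilon$ is independent of $\bar y$. The explicit form of $\LL_2$ and the bounds $c\preceq\Sigma_\theta\preceq Cn$ give, uniformly on $\Theta$,
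\[
\LL_2(\theta)-\LL_2(\theta^0)\le O_P(1)-cn\delta_5^2,\qquad
\LL_1(\theta)-\LL_1(\theta^0)\le O_P\big((\log n)^2\big).
\]
Let $U$ be the convex set where $d(\theta)\le2N^{-1/8}$ and $|\delta_5|\le N^{-1/8}$. For large $n$ it lies in the interior of $\Theta$. By the last display and Lemma \ref{lem:loc}, $\hat\theta\in U$ with probability tending to one, and
\begin{equation}\label{eq:tail}
\int_{\Theta\setminus U}e^{\LL(\theta)-\LL(\theta^0)}d\theta=O_P(N^{-5}n^{-1/2})=o_P(1/\det R_n).
\end{equation}

Next we control the Hessian on $U$. By (\ref{eq:lip}), $\Sigma_{\theta^0}\preceq2\Sigma_\theta$ there, so $\sup_U\bar y^T\Sigma_\theta^{-1}\bar y=O_P(\log n)$. A derivative of $\LL_1$ is a finite sum of traces, and of quadratic forms in $\Sigma_\theta^{-1/2}\bar y$, of products of matrices $\Sigma_\theta^{-1/2}(\partial^{\alpha'}\Sigma_\theta)\Sigma_\theta^{-1/2}$. By (\ref{eq:der}),
\begin{equation}\label{eq:third}
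\sup_U|\partial^\alpha\LL_1|=O_P\big((\log n)^{1+\alpha_2+\alpha_4}\big),\qquad1\le|\alpha|\le3.
\end{equation}
At $\theta^0$, a second derivative $\partial^\alpha\LL_1$ has mean equal to the corresponding entry of $-\mathcal I$, and standard deviation $O((\log n)^{1/2+\alpha_2+\alpha_4})$. By (\ref{eq:third}), the entries of $R_n^{-1}\nabla^2\LL_1R_n^{-1}$ vary over $U$ by $O_P(N^{-1/8}(\log\log n)^4)=o_P(1)$, and those involving $\theta_5$ are $o_P(1)$. Also $n^{-1}\partial^2\LL_2/\partial\theta_5^2\to-1/2$ uniformly on $U$ in probability. With Lemmas \ref{lem:red}(a) and \ref{lem:fisher}, we obtain
\begin{equation}\label{eq:hess}
\sup_U\|R_n^{-1}\nabla^2\LL\,R_n^{-1}+J\|=o_P(1).
\end{equation}

Up to $o_P(1)$, a fixed linear combination of the first four coordinates of $W_n$ has the form $(\xi^TB\xi-\tr B)/2$, where $\xi=\Sigma_{\theta^0}^{-1/2}\bar y$ is standard normal. By (\ref{eq:der}), $\|B\|\le CN^{-1/2}\log\log n\to0$, and the variance converges by Lemma \ref{lem:fisher}. After diagonalizing $B$, Lyapunov's theorem applies. Up to $o_P(1)$, the fifth coordinate is
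\[
\frac{\sigma_0^{-2}|(1-P)\epsilon|^2-(n-D)}{2\sqrt n},
\]
which is independent of $\xi$ and tends to $N(0,1/2)$. So $W_n\to N(0,J)$ in distribution.

Taylor's formula, (\ref{eq:hess}) and $\nabla\LL(\hat\theta)=0$ now give (i) and (ii). Moreover, the remainder in the expansion in (ii) is $o_P(1)|h|^2$ uniformly over $h\in R_n(U-\theta^0)$, and these sets exhaust $\R^5$. Together with (\ref{eq:tail}) and the continuity of the prior, this shows that the unnormalized posterior density of $h$ is within $o_P(1)$ in $L^1$ of a constant multiple of $\exp(h^TW_n-h^TJh/2)$. This gives (iii), and Theorem \ref{thm:mle} is proved.

\subsection{Proof of Theorem \ref{thm:eff}}

Again take $p=2\pi$. By Lemma \ref{lem:small} and (\ref{eq:var}), $\Var(f(x)\mid y)\le n^{-1+o(1)}$ on $I$. So it is enough to prove (i) for $f_2$. Let $\lambda(v)=\sum_ia_iv(t_i)$ be a fixed real linear combination of point values, and let $\lambda_k=\sum_ja_je^{ikt_j}$. By Poisson summation,
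\[
q:=\sum_{i,j}a_ia_j\sum_{k\in\Z}K_{RBF}(t_i-t_j+2\pi k)=\sum_{k\in\Z}S(k)|\lambda_k|^2.
\]
The next two lemmas show that $l\sqrt{2N}\Var(\lambda(f_2)\mid y)\to2\pi q$. Part (i) then follows by polarization. The first lemma uses a truncation argument familiar from stable extrapolation of entire functions \citep{batenkov}.

\begin{lemma}
$\limsup_n l\sqrt{2N}\Var(\lambda(f_2)\mid y)\le2\pi q$.
\end{lemma}

\begin{proof}
Fix a small $\gamma>0$, and let $M=\lfloor(1-\gamma)N\rfloor$ and $X=(1-2\gamma)l\sqrt{N/2}$. For $(u,v)\in\BB_{\theta^0}$, write $e^{z^2/l^2}\Delta u(z)=\sum_jc_jz^j$. By (\ref{eq:growth}), this function has modulus at most $2\sigma e^{|z|^2/l^2}$. Cauchy's estimate, with this bound and with Lemma \ref{lem:small}, gives
\[
|c_j|\le2\sigma\Big(\frac{2e}{l^2j}\Big)^{j/2}\quad(j\ge1),\qquad|c_j|\le n^{-1/2+o(1)}\quad(j\ge0).
\]
For real $|x|\le X$, the number $t=2x^2/l^2$ is at most $(1-\gamma)M$. Hence
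\[
|\Delta u(x)|\le n^{-1/2+o(1)}(CN)^{M/2}+2\sigma\sum_{j\ge M}\Big(\frac tj\,e^{1-t/j}\Big)^{j/2}\le e^{-cN}.
\]
Since $\Delta u=\Delta(u+v)$, and $u+v$ is small on $[0,2\pi]$ by Lemma \ref{lem:small}, telescoping gives $|u+v|\le e^{-cN}$ on $[-X,X]$ with a smaller $c$. By (\ref{eq:var}), $\Var(f(x)\mid y)\le e^{-2cN}$ there.

Let $k_n=\lfloor(X-\max_i|t_i|)/(2\pi)\rfloor$, and let $Z$ be the average of $\lambda(f(\cdot+2\pi k))$ over $|k|\le k_n$. Then $\Var(Z\mid y)\le Ce^{-2cN}$. By periodicity, $Z-\lambda(f_2)$ is the same average formed with $f_1$, so its variance is $(q+o(1))/(2k_n+1)$. Therefore
\[
\Var(\lambda(f_2)\mid y)^{1/2}\le Ce^{-cN}+\Big(\frac{q+o(1)}{2k_n+1}\Big)^{1/2}.
\]
Since $2k_n+1\sim(1-2\gamma)l\sqrt{2N}/(2\pi)$, letting $\gamma\to0$ proves the lemma.
\end{proof}

\begin{lemma}
$\liminf_n l\sqrt{2N}\Var(\lambda(f_2)\mid y)\ge2\pi q$.
\end{lemma}

\begin{proof}
Let $H_j$ be the Hermite polynomials orthonormal for the standard normal law. Their generating function gives
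\begin{equation}\label{eq:gen}
e^{ikx}=\sigma^{-1}\sum_{j\ge0}i^jH_j(lk/\sqrt2)\,\phi_j(x).
\end{equation}
For fixed $t$, by \citet[Section 8.22]{szego},
\[
H_j(t)=\Big(\frac2{\pi j}\Big)^{1/4}e^{t^2/4}\Big\{\cos\Big(t\sqrt j-\frac{j\pi}2\Big)+O(j^{-1/2})\Big\}.
\]
The product of the cosines at $t$ and $t'$ is half of $\cos((t-t')\sqrt j)+(-1)^j\cos((t+t')\sqrt j)$. Comparing the first term with an integral, and pairing consecutive $j$ in the second, we get
\begin{equation}\label{eq:cd}
\sum_{j<M}H_j(t)H_j(t')=\sqrt{2M/\pi}\;e^{t^2/2}\,1_{\{t=t'\}}+O(\log M).
\end{equation}

We may assume $q>0$. Fix a large $k_0$, and let
\[
v(x)=\sum_{|k|\le k_0}S(k)\overline{\lambda_k}\,e^{ikx},\qquad q_0=\lambda(v)=\sum_{|k|\le k_0}S(k)|\lambda_k|^2>0.
\]
This is a fixed real function in $\mathcal H_2$. Expand $-v$ by (\ref{eq:gen}), and let $u$ be the sum of the terms with $j<M=\lceil(1+\gamma)N\rceil$. On $I$ we have $|u+v|\le\sum_{j\ge M}C^j/\sqrt{j!}\le n^{-1/2}$. By (\ref{eq:cd}) and (\ref{eq:spec}),
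\[
\|u\|_{\mathcal H_1}^2=(1+o(1))\frac{l\sqrt{2M}}{2\pi}\,q_0.
\]
Scaling $(u,v)$ into $\BB_{\theta^0}$, formula (\ref{eq:var}) gives
\[
\Var(\lambda(f_2)\mid y)\ge\frac{q_0^2}{\|u\|_{\mathcal H_1}^2+O(1)}=(1+o(1))\frac{2\pi q_0}{l\sqrt{2M}}.
\]
Now let $\gamma\to0$ and $k_0\to\infty$.
\end{proof}

It remains to prove (ii). Let $\theta=\theta^0+R_n^{-1}h$, with $h$ in a fixed ball centered at zero. By (\ref{eq:lip}), $\Gamma_\theta$ lies between $(1-o(1))\Gamma_{\theta^0}$ and $(1+o(1))\Gamma_{\theta^0}$, uniformly in $h$. Write $m_\theta=a_\theta^Ty$. Then $V_\theta$ is the minimum of the quadratic form of $\Gamma_\theta$ over vectors $(1,-a)$, attained at $e_\theta=(1,-a_\theta)$. Hence $V_\theta/V_{\theta^0}\to1$ uniformly in $h$.

Let a dot denote the derivative in one coordinate of $h$. By (\ref{eq:der}), $\pm\dot\Gamma_\theta\preceq\kappa_n\Gamma_\theta$ with $\kappa_n\to0$. The last $n$ coordinates of $\Gamma_\theta e_\theta$ vanish, and the first coordinate of $\dot e_\theta$ is zero. Differentiating the former relation gives
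\[
\dot e_\theta^T\Gamma_\theta\dot e_\theta=-\dot e_\theta^T\dot\Gamma_\theta e_\theta\le\kappa_n(\dot e_\theta^T\Gamma_\theta\dot e_\theta)^{1/2}V_\theta^{1/2}.
\]
So under $\theta^0$, $\dot m_\theta$ is a centered normal variable with variance $o(V_{\theta^0})$, uniformly in $h$. Morrey's inequality on a ball in $\R^5$ yields
\[
E\sup_h|m_\theta-m_{\theta^0}|^6\le C\int E|\nabla_hm_\theta|^6\,dh=o(V_{\theta^0}^3).
\]
By Theorem \ref{thm:mle}(i), $R_n(\hat\theta-\theta^0)$ is bounded in probability, so the plug-in statements follow. The marginal posterior of $f_j(x)$ is a mixture of the laws $N(m_\theta,V_\theta)$. By Theorem \ref{thm:mle}(iii), its mixing distribution is tight in the coordinate $h$, in probability. This proves the last statement of Theorem \ref{thm:eff}.

\section{Numerical Examples}\label{sec:num}

Each bound below comes from inserting one pair $(u,v)$ in (\ref{eq:var}). The bounds hold for every design in $I=[-1,1]$ and every $x\in I$, with all parameters known.

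\subsection{2-RBF mixed kernel GPR model}

Let $K_1(x)=e^{-x^2}$ and $K_2(x)=e^{-x^2/4}$. Here $I$ determines $f$, but the spectral measures are not singular. Take $v=K_2(\cdot-x)$ and $u=-v$. Then $v(x)=1$, $\|v\|^2_{\mathcal H_2}=1$ and $\|u\|^2_{\mathcal H_1}=4/\sqrt7$. For every $n$,
\[
\Var(f_2(x)\mid y)\ge\frac1{1+4/\sqrt7}>0.39 .
\]
More than 39\% of the prior variance of the long-term effect always remains.

\subsection{Mat\'ern-periodic mixed kernel GPR model}

Let $K_1(x)=e^{-|x|}$, and let $K_2$ be periodic with $\tau=s=1$ and any period. The spectral measures are singular, but $I$ does not determine $f$. Take $v=1$, for which $\|v\|^2_{\mathcal H_2}=1/w_0<2.148$, and $u(t)=-e^{-\operatorname{dist}(t,I)}$, for which $\|u\|^2_{\mathcal H_1}=\frac12\int(u^2+u'^2)=2$. For every $n$,
\[
\Var(f_2(x)\mid y)\ge\frac1{4.148}>0.24 .
\]

\subsection{RBF-periodic mixed kernel GPR model}

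Let $\sigma=l=\tau=s=\sigma_0=1$, with any period. The effects are identifiable. Take $v=1$ and $u(t)=-e^{-t^2}\sum_{j=0}^9t^{2j}/j!$. Then $|u+v|\le1/10!$ on $I$, and
\[
\|u\|_{\mathcal H_1}^2=\sum_{j=0}^9\binom{2j}j4^{-j}<3.524 .
\]
For every $n\le10^{12}$,
\[
\Var(f_2(x)\mid y)\ge\frac1{3.524+2.148+0.076}>0.17 .
\]
After $10^{12}$ observations, the posterior standard deviation of the seasonal effect is still above $0.41$, against a prior value of one. Thus slow separation is already present in finite samples.

\section{Discussion}\label{sec:disc}

For stationary mixed kernel models on an interval, we have characterized when the effects can be recovered. For the RBF-periodic model, we have shown that maximum likelihood and Bayesian inference are asymptotically efficient for the parameters and valid for the effects. An accurate fit of the regression function says little about the accuracy of its decomposition, so each estimated effect should be reported with its own interval.

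Theorems \ref{thm:mle} and \ref{thm:eff} assume a correct model, one covariate and one known period. Their limits are taken on a logarithmic scale, and the limiting constants need not be accurate at practical sample sizes. We have not obtained the limiting distribution of the MLE with an unknown period, with several periodic kernels, or in the 2-RBF model.

\end{document}
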